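# The Hájek–Le Cam bound when only the Fisher information is bounded: counting the exceptional sample sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The van Trees inequality turns an upper bound on the Fisher information into a lower bound on the quadratic risk at every sample size. We study what remains of this for other losses, in i.i.d. models whose information is bounded in the sense that the root densities are Lipschitz in $\mathbb L_2$.

Fix a bowl-shaped loss, a linear target and a tolerance. We prove that the Gaussian lower bound on the maximal risk over a ball of radius $\delta$ holds, up to the tolerance, for all $n\ge\delta^{-2}$ outside a bounded number of octaves $[2^j,2^{j+1})$. This number does not depend on the model. The exceptional octaves can lie anywhere, even for a suitably truncated quadratic loss. For the squared supremum norm in dimension $p$, the smallest normalized risk that a model with unit information can achieve on $M$ given octaves has order $\min\{M,\log 2p\}$.

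We also characterize the sets of sample sizes along which the local asymptotic minimax bound, with an upper limit in $n$, holds for all such models and all bowl-shaped losses.

## 1. Introduction

**Where the question comes from.** Gassiat, Pollard and Stoltz [2013] answer a question first set as an examination problem: derive an efficiency theorem from the van Trees inequality under differentiability in quadratic mean. (A revised version appeared as Gassiat and Stoltz [2024].) Building on Gill and Levit [1995], their Theorem 4 gives the local asymptotic minimax (LAM) bound for quadratic losses.

Under the hypotheses of that theorem, the theory of Hájek [1972] and Le Cam gives the same bound for all bowl-shaped losses. But the proof by the van Trees inequality uses little more than an upper bound on the Fisher information around the point $\theta_0$ of interest. It is therefore uniform over models, and it does not need differentiability at $\theta_0$ itself. The classical proof has neither feature. We ask how far these two features extend beyond quadratic losses.

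**Every sample size versus most sample sizes.** They do not extend as they stand: truncating the quadratic loss is enough to destroy them. However, a model has to spend part of its Fisher information in order to be far from Gaussian at the scale $1/\sqrt n$, and the same part cannot be spent at many scales. So a bound on the information limits the *number* of scales at which the Gaussian bound fails, without saying where they are.

**Our contributions.** Call $[2^j,2^{j+1})$ an octave. All results concern i.i.d. observations from models with bounded information, in the Lipschitz sense of Section 2.

First, for a given bowl-shaped loss, linear target and tolerance, the Gaussian bound over a ball of radius $\delta$ fails in a bounded number of octaves beyond $\delta^{-2}$, uniformly over models (Theorem 1). For every $M$, there is a truncated quadratic loss in dimension three for which any $M$ octaves can be exceptional (Theorem 2). For the squared supremum norm we find the trade-off between the risk and the number of octaves, up to universal constants (Theorem 3).

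Second, we characterize the sets $E$ of sample sizes along which the LAM bound, with $\limsup_{n\in E}$, holds for all these models and all bowl-shaped losses (Theorem 4). The condition is that, for each $M$, the set $E$ contain arbitrarily remote $M$-tuples from distinct octaves with bounded ratios. The powers of ten qualify and the factorials do not. In particular, the version with $\liminf_n$ is false for a truncated quadratic loss, in a one-dimensional model whose Fisher information equals $1$ at every $\theta\ne\theta_0$.

Finally, we show that differentiability along the canonical directions, with a Fisher information that is continuous and definite at $\theta_0$, implies full differentiability at $\theta_0$ (Proposition 1). That relaxation therefore stays within the classical theory.

**Outline.** Sections 2 and 3 fix the notation and recall two known bounds. Section 4 states the finite-sample results and compares them with earlier work. Section 5 deals with LAM bounds. The proofs are in Section 6, except for a standard expansion given in Appendix A.

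## 2. Setup and notation

A model $(\mathbb P_\theta)_{\theta\in\Theta}$, with $\Theta\subseteq\mathbb R^p$ open, has densities $f_\theta=\xi_\theta^2$ with respect to a $\sigma$-finite measure $\mu$, where $\xi_\theta\ge0$. We write $\|\cdot\|_\mu$ for the norm of $\mathbb L_2(\mu)$, $|\cdot|$ for the Euclidean norm, and $|\cdot|_\infty$ for the supremum norm. An estimator $S_n$ is a function of $n$ independent observations, and $\mathbb E_\theta$ refers to their joint law. Throughout, $Z$ is a standard Gaussian vector in $\mathbb R^p$.

The model is *differentiable* at $\theta$ if $\xi$ is Fréchet differentiable there as a map into $\mathbb L_2(\mu)$. With $\dot\xi_\theta$ its derivative, the Fisher information is $\mathcal I(\theta)=4\int\dot\xi_\theta\dot\xi_\theta^{\mathrm T}\,\mathrm d\mu$. We call a model on $\mathbb R^p$ *standard* if it is differentiable everywhere and $\mathcal I\equiv\mathrm{Id}$.

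We express the bound on the information in integrated form.

**Assumption (Lip).** *For all $\theta,\theta'\in\Theta$, we have $\|\xi_\theta-\xi_{\theta'}\|_\mu\le|\theta-\theta'|/2$.*

For a differentiable model on a convex set, this says exactly that $\mathcal I(\theta)\preccurlyeq\mathrm{Id}$. Any other constant definite bound reduces to this one by a linear change of parameter.

**Definition 1.** *A loss $\ell:\mathbb R^s\to[0,\infty)$ is bowl-shaped if all the sets $\{\ell\le t\}$ are closed, convex and symmetric. The truncated quadratic losses are $\ell_r(x)=\min\{|x|^2,r^2\}$, where $r>0$.*

**Definition 2.** *The octave of index $j\ge0$ is the set of integers in $[2^j,2^{j+1})$.*

## 3. Reminder of two known lower bounds

### 3.1. Quadratic losses

Consider a differentiable model satisfying Lip on an open cube of side $2\delta$, a nonnegative quadratic form $\ell$, and an $s\times p$ matrix $A$. The product of squared-cosine priors on the cube has information $(\pi/\delta)^2\,\mathrm{Id}$. With this prior, the van Trees inequality [Gassiat, Pollard and Stoltz, 2013, Theorem 1] gives, for every $n$,
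$$
\sup_\theta\ \mathbb E_\theta\,\ell\big(\sqrt n(S_n-A\theta)\big)\ \ge\ \frac{\mathbb E\,\ell(AZ)}{1+\pi^2/(n\delta^2)} . \tag{1}
$$

### 3.2. Bowl-shaped losses

A sequence of models $(\mathbb Q_{m,h})_{h\in\mathbb R^p}$ is *asymptotically normal with matrix $J$* if there are random vectors $\Delta_m$ such that, under $\mathbb Q_{m,0}$ and for every $h$,
$$
\log\frac{\mathrm d\mathbb Q_{m,h}}{\mathrm d\mathbb Q_{m,0}}=h^{\mathrm T}\Delta_m-\tfrac12h^{\mathrm T}Jh+o_P(1),\qquad \Delta_m\rightsquigarrow\mathcal N(0,J).
$$
When $J=\mathrm{Id}$, the minimax theorem [van der Vaart and Wellner, 1996, Theorem 3.11.5] states that, for all statistics $T_m$ and all bowl-shaped $\ell$,
$$
\sup_{F\subset\mathbb R^p\text{ finite}}\ \liminf_{m\to\infty}\ \max_{h\in F}\ \mathbb E_{m,h}\,\ell(T_m-Ah)\ \ge\ \mathbb E\,\ell(AZ). \tag{2}
$$

## 4. The Gaussian bound, with a bounded number of exceptions

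Our main result has the uniformity of (1) and allows the losses of (2).

**Theorem 1.** *Let $A$ be an $s\times p$ matrix, let $\ell$ be bowl-shaped, and let $\rho<\mathbb E\,\ell(AZ)$. There is an integer $M=M(A,\ell,\rho)$ with the following property. For every $\delta>0$, every model satisfying* Lip *on an open ball $\Theta$ of radius $\delta$, and all estimators $S_n$, the set*
$$
\Big\{n\ge\delta^{-2}:\ \sup_{\theta\in\Theta}\mathbb E_\theta\,\ell\big(\sqrt n(S_n-A\theta)\big)\le\rho\Big\}
$$
*meets at most $M$ octaves.*

For one given model, the classical theorem applied at a point of differentiability shows that this set is finite. The content of Theorem 1 is that a single $M$ serves for all models. It involves no modulus of differentiability and no uniform integrability of the scores.

### 4.1. The exceptional octaves can lie anywhere

For quadratic losses, (1) confines the exceptions to the first few octaves after $\delta^{-2}$. Truncation changes this completely.

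**Theorem 2.** *Let $p=3$ and $M\ge1$, or let $p=1$ and $M=1$. There exist $r>0$ and $\rho<\mathbb E\,\ell_r(Z)$, depending only on $p$ and $M$, with the following property. For any $M$ octaves, there are a standard model on $\mathbb R^p$ and estimators such that*
$$
\mathbb E_\theta\,\ell_r\big(\sqrt n(S_n-\theta)\big)\le\rho
$$
*for all $\theta\in\mathbb R^p$ and all $n$ in these octaves.*

The examples are elementary. In dimension three we use a Gaussian location model with an observed random precision. In dimension one we use an asymmetric Laplace location model.

### 4.2. A case of interest: the supremum norm

For the loss $|x|_\infty^2$, the Gaussian risk has order $\log 2p$. Here the exceptions can be counted up to universal constants, which we have not optimized.

**Theorem 3.** *Let $p,M\ge1$.*

*(a) Consider a model satisfying* Lip *on $(-\delta,\delta)^p$, and sample sizes $n_1,\dots,n_M\ge\delta^{-2}$ in distinct octaves. Then all estimators satisfy*
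$$
\max_{k\le M}\ \sup_\theta\ n_k\,\mathbb E_\theta|S_{n_k}-\theta|_\infty^2\ \ge\ 10^{-6}\min\{M,\log 2p\}.
$$

*(b) For any $M$ octaves, there are a standard model on $\mathbb R^p$ and estimators such that, for all $\theta$ and all $n$ in these octaves,*
$$
n\,\mathbb E_\theta|S_n-\theta|_\infty^2\ \le\ 95\min\{M,\log 2p\}.
$$

Thus, in one octave, a model with identity Fisher information can remove the logarithm altogether. It takes on the order of $\log 2p$ octaves to force the Gaussian rate at one of them.

### 4.3. Comparison with earlier work

Several extensions of the van Trees inequality hold at each sample size. Chen and Özgür [2024] use the entropic inequality of Efroimovich [1980] to treat $L_q$ losses; their constants are below the Gaussian ones when $q\ne2$. Takatsu and Kuchibhotla [2024] treat non-smooth targets and irregular models, and Young [2026] sharpens the finite-sample constants. Brown [1992] gives an information inequality for truncated quadratic loss. Theorem 2 shows that no inequality which is valid at each sample size, and which involves the model only through its Fisher information, can recover the Gaussian bound for all bowl-shaped losses. To our knowledge, the number of exceptional sample sizes has not been studied before.

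The proofs borrow several ideas.

- A Lipschitz map is nearly affine at most locations and scales. This is the principle of quantitative differentiation [Dorronsoro, 1985; Cheeger, 2012], and Lemma 1 is a standard instance of it.
- Our use of the positivity and unit norm of root densities follows Le Cam [1970] and Pollard [1997].
- That rare, informative observations lead to non-Gaussian limit experiments is classical [Le Cam, 1986].
- That bounded noise can save a logarithm in supremum norm is known in differential privacy [Dagan and Kur, 2020].

The proof of Theorem 1 is by compactness and gives no explicit $M$ for a general loss. We also do not claim that dimension three is minimal in Theorem 2.

## 5. Application to local asymptotic minimax lower bounds

We now fix $\theta_0\in\Theta$ and localize the assumption.

**Assumption (Lip.$\theta_0$).** *There is a positive definite matrix $\mathcal I_0$ such that, for each $\eta>0$ and all $\theta,\theta'$ in some neighborhood of $\theta_0$,*
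$$
4\|\xi_\theta-\xi_{\theta'}\|_\mu^2\le(1+\eta)\,(\theta-\theta')^{\mathrm T}\mathcal I_0\,(\theta-\theta').
$$

Let $\psi:\Theta\to\mathbb R^s$ be differentiable at $\theta_0$, with $p\times s$ gradient $\nabla\psi(\theta_0)$, and let
$$
G\sim\mathcal N\big(0,\ \nabla\psi(\theta_0)^{\mathrm T}\mathcal I_0^{-1}\nabla\psi(\theta_0)\big).
$$
Given a loss, estimators, and an infinite set $E$ of sample sizes, define
$$
R_n(c)=\sup_{\theta\in\Theta,\ |\theta-\theta_0|\le c/\sqrt n}\mathbb E_\theta\,\ell\big(\sqrt n(S_n-\psi(\theta))\big),\qquad
R(E)=\lim_{c\to\infty}\ \limsup_{n\to\infty,\ n\in E}R_n(c).
$$

### 5.1. The sets of sample sizes along which the bound holds

**Definition 3.** *Let $j_1<j_2<\cdots$ be the indices of the octaves met by $E$. The multiplicity of $E$ is*
$$
\operatorname{mult}(E)=\sup\Big\{M\ge1:\ \liminf_{k\to\infty}\,(j_{k+M-1}-j_k)<\infty\Big\}\in\{1,2,\dots,\infty\}.
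$$

**Theorem 4.** *Let $E$ be an infinite set of sample sizes.*

*(a) Suppose that $\operatorname{mult}(E)=\infty$. Then $R(E)\ge\mathbb E\,\ell(G)$ for every model satisfying* Lip.$\theta_0$, *every $\psi$ differentiable at $\theta_0$, every bowl-shaped $\ell$, and all estimators.*

*(b) Suppose that $\operatorname{mult}(E)<\infty$. Take $\theta_0=0$, $\mathcal I_0=\mathrm{Id}$ and $\psi(\theta)=\theta$. Then there are a model on $\mathbb R^3$, a truncated quadratic loss $\ell$, and estimators such that $R(E)<\mathbb E\,\ell(G)$. The model satisfies* Lip, *and it is differentiable at every $\theta\ne0$ with $\mathcal I(\theta)=\mathrm{Id}$. If $\operatorname{mult}(E)=1$, there is also such an example on $\mathbb R$.*

The set $\{10^k\}$ has infinite multiplicity. So does $\{2^q:q\text{ prime}\}$, since the $k$-th prime $q_k$ satisfies $\liminf_k(q_{k+M}-q_k)<\infty$ for every $M$ [Maynard, 2015]. The sets $\{k!\}$ and $\{2^{k^2}\}$ have multiplicity one.

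In the models of part (b), the bound $\lim_c\liminf_nR_n(c)\ge\mathbb E\,\ell(G)$ does hold for every nonnegative quadratic form $\ell$. To see this, apply (1) on the cube $(0,c/\sqrt{pn})^p$. In these models, then, the van Trees inequality proves a LAM bound whose extension to bowl-shaped losses is false.

**Corollary 1.** *Assume* Lip.$\theta_0$, *with $\psi$ differentiable at $\theta_0$ and $\ell$ bowl-shaped. Let $c_n\to\infty$, however slowly, and let $\rho<\mathbb E\,\ell(G)$. Then $\{n:R_n(c_n)\le\rho\}$ is finite or has finite multiplicity. In particular, it meets $o(\log x)$ octaves below $x$.*

*Proof.* If this set $E$ is infinite, then $R(E)\le\rho$, so $M=\operatorname{mult}(E)$ is finite by Theorem 4(a). Hence $j_{k+M}-j_k\to\infty$, and so $j_k/k\to\infty$. □

For the supremum norm, the multiplicity determines the order of the best possible LAM bound.

**Corollary 2.** *Take $\psi(\theta)=\theta\in\mathbb R^p$ and $\ell=|\cdot|_\infty^2$. Let $R^*(E)$ be the infimum of $R(E)$ over all estimators and all models satisfying* Lip.$\theta_0$ *with $\mathcal I_0=\mathrm{Id}$. Then*
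$$
10^{-6}\min\{\operatorname{mult}(E),\log2p\}\ \le\ R^*(E)\ \le\ 95\min\{\operatorname{mult}(E),\log2p\}.
$$

### 5.2. Discussion of the hypotheses

Gassiat, Pollard and Stoltz [2013, Section 4.3] consider two relaxations of differentiability: asking for it only almost everywhere, and only along the canonical directions. Our examples use the first relaxation at a single point. The second, under which Gassiat and Stoltz [2024] prove the quadratic LAM bound, produces no such examples when the information is continuous.

**Proposition 1.** *Suppose that $\xi$ has partial derivatives in $\mathbb L_2(\mu)$ at every point near $\theta_0$. Suppose also that the matrix $\mathcal I(\theta)$ formed from them is continuous at $\theta_0$, with $\mathcal I(\theta_0)$ definite. Then* Lip.$\theta_0$ *holds with $\mathcal I_0=\mathcal I(\theta_0)$, and the model is differentiable at $\theta_0$.*

## 6. Proofs

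### 6.1. Two lemmas

We write $D_bu(x)=u(x+b)+u(x-b)-2u(x)$. We denote by $\mathcal B_t$ the centered open ball of radius $t$ in $\mathbb R^p$.

**Lemma 1.** *Let $u$ be a $1$-Lipschitz map from $\mathcal B_4$ into a Hilbert space, and let $b\in\mathbb R^p$. Let $t_k=t/\sqrt{n_k}$, where $t>0$, the $n_k$ lie in distinct octaves, and $t_k|b|\le1$. Then*
$$
\sum_k t_k^{-2}\int_{\mathcal B_2}\|D_{t_kb}\,u(x)\|^2\,\mathrm dx\ \le\ 800\operatorname{vol}(\mathcal B_4)\,|b|^2 .
$$

*Proof.* Put $w(x)=\min\{1,4-|x|\}\,(u(x)-u(0))$ on $\mathcal B_4$ and $w=0$ elsewhere. This map is $5$-Lipschitz and has separable range. The second differences in the statement are the same for $u$ and $w$.

Let $\widehat w$ be the unitary Fourier transform of $w$, and set $y=b^{\mathrm T}\omega$. By Plancherel's identity, the sum is at most
$$
\int y^2\sum_k\min\{z_k,16/z_k\}\ \|\widehat w(\omega)\|^2\,\mathrm d\omega,\qquad z_k=t_k^2y^2 .
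$$
Each interval $(z,2z]$ contains at most two of the $z_k$, so the inner sum is at most $32$. Finally, Plancherel's identity and Fatou's lemma give
$$
\int y^2\|\widehat w\|^2\,\mathrm d\omega\le\liminf_{\varepsilon\to0}\ \varepsilon^{-2}\!\int\|w(x+\varepsilon b)-w(x)\|^2\,\mathrm dx\le25\operatorname{vol}(\mathcal B_4)\,|b|^2 .\qquad\square
$$

The next lemma says that approximate linearity of the root densities suffices for asymptotic normality, even when the model changes with the sample size.

**Lemma 2.** *Let $n_m\to\infty$. For each $h\in\mathbb R^p$ and all large $m$, let $\xi_{m,h}\ge0$ be a unit vector of $\mathbb L_2(\mu_m)$. Suppose that there are $v_m\in\mathbb L_2(\mu_m)^p$ with $4\int v_mv_m^{\mathrm T}\,\mathrm d\mu_m\to J$ and*
$$
\big\|\sqrt{n_m}\,(\xi_{m,h}-\xi_{m,0})-h^{\mathrm T}v_m\big\|_{\mu_m}\to0\qquad\text{for every }h. \tag{3}
$$
*Then the models of $n_m$ independent observations with density $\xi_{m,h}^2$ are asymptotically normal with matrix $J$.*

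*Proof.* We drop the index $m$. Fix $h$ and $\varepsilon>0$, and put $w=h^{\mathrm T}v$. Let $e_\pm$ be the functions inside the norm in (3) at the points $\pm2h/\varepsilon$. Since the root densities at these two points are nonnegative,
$$
2|w|/\varepsilon-\sqrt n\,\xi_0\le|e_+|+|e_-| .
$$
On the set $\{|w|>\varepsilon\sqrt n\,\xi_0\}$, the left-hand side is at least $|w|/\varepsilon$. Hence
$$
\int w^2\,\mathbb I_{\{|w|>\varepsilon\sqrt n\,\xi_0\}}\,\mathrm d\mu\to0 . \tag{4}
$$
This is the Lindeberg condition. The rest is the usual expansion, recalled in Appendix A. □

### 6.2. Proof of Theorem 1

Suppose that no $M$ works. Then for each $m$ there are a model on a ball of radius $\delta=\delta_m$, which we center at $0$, and estimators whose maximal risk is at most $\rho$ at $2m$ sample sizes $n\ge\delta^{-2}$ from distinct octaves. Let $\mathcal S_m$ consist of the $m$ largest of these sizes. Each $n\in\mathcal S_m$ satisfies $n\ge2^m$ and $n\delta^2\ge2^{m-1}$.

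**Choosing a location and a scale.** The map $u(x)=(8/\delta)\,\xi_{\delta x/4}$ is $1$-Lipschitz on $\mathcal B_4$. For $n\in\mathcal S_m$, put $t_n=4/(\delta\sqrt n)$. These numbers tend to $0$ uniformly as $m\to\infty$.

Let $F$ be a finite set of pairs $(a,b)$ of vectors with rational coordinates. For large $m$, Lemma 1 gives
$$
\sum_{n\in\mathcal S_m}\int_{\mathcal B_1}\ \sum_{(a,b)\in F}t_n^{-2}\big\|D_{t_nb}\,u(x+t_na)\big\|^2\,\mathrm dx\le C_F,
$$
where $C_F$ does not depend on $m$. For some $n\in\mathcal S_m$ and some $x\in\mathcal B_1$, the inner sum is therefore at most $C_F/(m\operatorname{vol}\mathcal B_1)$.

Now let $F$ increase to the set of all rational pairs, slowly enough in $m$. We obtain $n_m\in\mathcal S_m$ and points $|\theta_m|<\delta_m/4$ such that the maps
$$
g_m(h)=\sqrt{n_m}\,\big(\xi_{\theta_m+h/\sqrt{n_m}}-\xi_{\theta_m}\big)
$$
satisfy
$$
\|g_m(a+b)+g_m(a-b)-2g_m(a)\|\to0\qquad\text{for all rational }a,b. \tag{5}
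$$
Each $h$ lies in the domain of $g_m$ for large $m$, because $\delta_m\sqrt{n_m}\to\infty$.

**Linearity.** Since $g_m(0)=0$, taking $b=a$ in (5) gives $\|g_m(2a)-2g_m(a)\|\to0$. Together with (5), this yields
$$
\|g_m(h)+g_m(h')-g_m(h+h')\|\to0\qquad\text{for all rational }h,h'.
$$
Let $v_m=(g_m(e_1),\dots,g_m(e_p))$, where $(e_i)$ is the canonical basis. It follows that $\|g_m(h)-h^{\mathrm T}v_m\|\to0$ for rational $h$. The same holds for every $h$, as the $g_m$ are all $\frac12$-Lipschitz.

Along a subsequence, $4\int v_mv_m^{\mathrm T}$ converges to a matrix $J$. The bound $\|g_m(h)\|\le|h|/2$ shows that $J\preccurlyeq\mathrm{Id}$.

**Conclusion.** By Lemma 2, the local models at $\theta_m$ are asymptotically normal with matrix $J$. (Define them arbitrarily for $h$ outside the domain of $g_m$.) Adjoin an independent observation with law $\mathcal N((\mathrm{Id}-J)^{1/2}h,\mathrm{Id})$. The enlarged models are asymptotically normal with matrix $\mathrm{Id}$.

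In these models, the statistics $T_m=\sqrt{n_m}(S_{n_m}-A\theta_m)$ satisfy $\mathbb E_{m,h}\,\ell(T_m-Ah)\le\rho$ for each $h$ and all large $m$. This contradicts (2). □

### 6.3. Proof of Theorem 2

For any random vector $X$, we have $\mathbb E\,\ell_r(X)=r^2-\int_0^r2t\,\mathbb P(|X|\le t)\,\mathrm dt$. It therefore suffices to find $r,\gamma>0$, not depending on the octaves, such that
$$
\mathbb P_\theta^{\otimes n}\big(\sqrt n\,|S_n-\theta|\le t\big)\ge(1+\gamma)\,\mathbb P(|Z|\le t)\qquad\text{for }0\le t\le r. \tag{6}
$$

**Dimension three.** Let the octaves start at $N_1<\dots<N_M$. Put
$$
\eta_1=\tfrac12,\qquad \eta_{i+1}=\eta_i^2/64,\qquad \eta_0=1-\sum_{i=1}^M\eta_i>0 .
$$
Let $B_1,\dots,B_M$ be independent Bernoulli variables with means $1/(2N_i)$, independent of $Z$. One observation is
$$
\big(V,\ \theta+Z/\sqrt V\big),\qquad V=\eta_0+\sum_{i=1}^M2N_i\,\eta_iB_i .
$$
The variable $V$ takes finitely many positive values and has mean $1$, so the model is standard. Let $S_n$ be the precision-weighted mean. Then $\sqrt n(S_n-\theta)$ has the law of $Z/\sqrt{\bar V}$, where $\bar V$ is the average of the $n$ precisions.

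Write $\bar V=\eta_0+\sum_l\eta_lW_l$, where $W_l$ is $2N_l$ times the empirical mean of $B_l$. The $W_l$ are independent, with mean $1$ and variance at most $2N_l/n$. For $N_i\le n<2N_i$, set
$$
W=\eta_0+\sum_{1\le l\le i}\eta_lW_l\le\bar V,\qquad \tau=\sum_{l>i}\eta_l\le\eta_i^2/32 .
$$
Then $\mathbb EW=1-\tau$ and $\mathbb EW^2\le3$. The event $\{W_i=0\}$ has probability at least $(1-1/(2N_i))^{2N_i}\ge1/4$, and on it $\mathbb E[W\mid W_i]\le1-\eta_i$.

For $x\ge0$ we have $x^{3/2}\ge1+\frac32(x-1)+\frac38(1-x)_+^2$. Jensen's inequality, conditionally on $W_i$, now gives
$$
\mathbb EW^{3/2}\ \ge\ 1-\tfrac32\tau+\tfrac3{32}\eta_i^2\ \ge\ 1+\beta,\qquad\text{where }\beta=\tfrac3{64}\eta_M^2 .
$$

In $\mathbb R^3$, with $\kappa=\frac{4\pi}3(2\pi)^{-3/2}$, the inequality $e^{-x^2/2}\ge1-x$ shows that
$$
\kappa(x^3-x^4)\le\mathbb P(|Z|\le x)\le\kappa x^3\qquad(x\ge0).
$$
The left-hand side of (6) is thus at least
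$$
\kappa t^3\big(\mathbb EW^{3/2}-t\,\mathbb EW^2\big)\ge\kappa t^3(1+\beta-3t).
$$
This proves (6) with $r=\beta/6$ and $\gamma=\beta/2$.

**Dimension one.** Let the octave start at $N$ and put $a=\sqrt{3N}$. Consider the location model with noise density
$$
g(x)=\frac a{a^2+1}\times\begin{cases}e^{ax}&x<0,\\ e^{-x/a}&x\ge0.\end{cases}
$$
The negative half-line has mass $1/(a^2+1)$. The Fisher information is therefore $a^2/(a^2+1)+1/(a^2+1)=1$, and the model is standard.

Let $S_n$ be the smallest observation, and let $\phi_n$ be the density of $\sqrt n(S_n-\theta)$. For $n$ in the octave, $\lambda=n/a^2$ lies in $[1/3,2/3]$, and
$$
\phi_n(0)=\frac{\sqrt n}{a}\Big(\frac{a^2}{a^2+1}\Big)^n\ge\sqrt\lambda\,e^{-\lambda}\ge0.413 .
$$
We have $|g'/g|\le a$, and the hazard rate of $g$ is at most $1/a$. So $\log\phi_n$ is Lipschitz with constant $a/\sqrt n+\sqrt n/a<3$. Hence $\phi_n\ge0.4$ on $[-0.01,0.01]$. The Gaussian density never exceeds $0.399$, so (6) holds with $r=0.01$. □

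### 6.4. Proof of Theorem 3

**Lower bound.** Let $\rho\in(0,\infty)$ be an upper bound on the $M$ maximal risks, and put $r=4\sqrt\rho$. We show that
$$
r^2\le M/28800\quad\text{implies}\quad r^2\ge\tfrac14\log2p .
$$
This gives $\rho\ge\min\{M/460800,\ (\log 2p)/64\}$, which proves (a). So assume that $r^2\le M/28800$.

*Step 1: a scale with small second differences.* Discard the indices $k$ with $n_k\delta^2<16r^2$. There are none if $16r^2\le1$, and otherwise there are at most $\log_2(16r^2)+2\le32r^2$. So at least $M/2$ indices remain.

Fix a coordinate $i$ and the values of all the other coordinates. Apply Lemma 1 in dimension one to $(8/\delta)\xi_\theta$, viewed as a function of $4\theta_i/\delta$, with $b=1$ and steps $4r/(\delta\sqrt{n_k})\le1$. This gives
$$
\sum_k\frac1\delta\int_{-\delta/2}^{\delta/2}n_k\big\|D_{re_i/\sqrt{n_k}}\,\xi_\theta\big\|_\mu^2\,\mathrm d\theta_i\le400\,r^2,
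$$
where the sum runs over the remaining indices. Average over the other coordinates and over $i$. We find $\theta\in(-\delta/2,\delta/2)^p$ and a remaining size $n=n_k$ such that
$$
\frac1p\sum_{i=1}^pn\,\|d_i\|_\mu^2\le\frac{800\,r^2}M\le\frac1{36},\qquad\text{where }d_i=D_{re_i/\sqrt n}\,\xi_\theta . \tag{7}
$$

*Step 2: a truncated change of measure.* Let $\theta'$ be one of the two points $\theta\pm re_i/\sqrt n$, and let $B=\{\xi_{\theta'}>3\xi_\theta\}$. On $B$, positivity of the root densities gives $d_i\ge\xi_{\theta'}-2\xi_\theta\ge\xi_{\theta'}/3$. Hence $\mathbb P_{\theta'}(B)\le9\|d_i\|_\mu^2$.

Outside $B$ we have $(f_{\theta'}-f_\theta)^2/f_\theta\le16(\xi_{\theta'}-\xi_\theta)^2$, with the convention $0/0=0$. Since $\mathbb P_\theta(B)\le\mathbb P_{\theta'}(B)$, it follows that
$$
\int_{B^c}\frac{f_{\theta'}^2}{f_\theta}\,\mathrm d\mu\le16\|\xi_{\theta'}-\xi_\theta\|_\mu^2+2\,\mathbb P_{\theta'}(B^c)-\mathbb P_\theta(B^c)\le1+\frac{4r^2}n .
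$$
For any event $C$, distinguish whether or not some observation falls in $B$. The Cauchy–Schwarz inequality then gives
$$
\mathbb P_{\theta'}^{\otimes n}(C)\le9n\|d_i\|_\mu^2+e^{2r^2}\sqrt{\mathbb P_\theta^{\otimes n}(C)} . \tag{8}
$$

*Step 3: the $2p$ alternatives.* For $\tau$ equal to $\theta$ or to one of the $2p$ points $\theta'$, let $C_\tau=\{\sqrt n\,|S_n-\tau|_\infty<r/2\}$. These events are disjoint, and Markov's inequality gives $\mathbb P_\tau^{\otimes n}(C_\tau)\ge3/4$. In particular, $\sum_{\theta'}\mathbb P_\theta^{\otimes n}(C_{\theta'})\le1/4$.

Apply (8) with $C=C_{\theta'}$ and average over $\theta'$. By (7) and the concavity of the square root,
$$
\frac34\le\frac14+\frac{e^{2r^2}}{\sqrt{8p}} .
$$
This says that $r^2\ge\frac14\log2p$, as required.

**Upper bound.** The Gaussian location model has normalized risk $\mathbb E|Z|_\infty^2\le2\log(2p)+2\le5\log2p$. It remains to achieve $95M$.

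Let $\zeta$ have independent coordinates with density $\pi^{-1}\cos^2(x/2)$ on $[-\pi,\pi]$. Its location model is standard. Let the octaves start at $N_1,\dots,N_M$. One observation consists of $M$ independent pairs
$$
\big(V_i,\ \theta+\sigma_{i,V_i}\,\zeta_i\big),\qquad \sigma_{i,l}^2=\frac{M\,(1-2^{-N_i})\,2^l}{N_i},
$$
where $V_i$ is uniform on $\{1,\dots,N_i\}$ and $\zeta_i$ is an independent copy of $\zeta$. The $i$-th pair has information $N_i^{-1}\sum_l\sigma_{i,l}^{-2}\,\mathrm{Id}=\mathrm{Id}/M$, so the model is standard.

Let $N_i\le n<2N_i$. Among the $n$ copies of the $i$-th pair, select one whose label $V_i$ is smallest. Call this label $L$, and let $S_n$ be the accompanying vector. Then
$$
n|S_n-\theta|_\infty^2\le2\pi^2M\,2^L,\qquad \mathbb P(L>l)=(1-l/N_i)_+^n\le e^{-l}.
$$
Therefore $\mathbb E\,2^L=2+\sum_{l\ge1}2^l\,\mathbb P(L>l)\le2+2/(e-2)$, and the normalized risk is less than $95M$. □

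### 6.5. Proofs of Theorem 4 and Corollary 2

#### 6.5.1. The lower bounds

Suppose that $\operatorname{mult}(E)=\infty$ and $R(E)<\rho<\mathbb E\,\ell(G)$. For $\eta>0$, define
$$
\ell^{(\eta)}(x)=\min_{|y|\le\eta}\ell(x+y),\qquad K=\big((1+\eta)\mathcal I_0\big)^{-1/2},\qquad A=\nabla\psi(\theta_0)^{\mathrm T}K .
$$
The sublevel sets of $\ell^{(\eta)}$ are the closed $\eta$-neighborhoods of those of $\ell$, so $\ell^{(\eta)}$ is bowl-shaped. By lower semicontinuity of $\ell$ and Fatou's lemma, we may fix $\eta$ so small that $\rho<\mathbb E\,\ell^{(\eta)}(AZ)$. Let $M$ be given by Theorem 1 for $(A,\ell^{(\eta)},\rho)$.

There are a constant $L$ and arbitrarily remote tuples $n_0<\dots<n_M$ in $E$, from distinct octaves, with $n_M\le Ln_0$. For such a tuple, use the parameter $\tau$ given by $\theta=\theta_0+K\tau$, on the ball $|\tau|<\delta=n_0^{-1/2}$. Put $c=\|K\|_{\mathrm{op}}\sqrt L$, so that $|\theta-\theta_0|\le c/\sqrt{n_i}$ on this ball for every $i$.

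When $n_0$ is large enough, the model in $\tau$ satisfies Lip on the ball, and for every $i$,
$$
R_{n_i}(c)\le\rho,\qquad \sup_{|\tau|<\delta}\sqrt{n_i}\,\big|\psi(\theta)-\psi(\theta_0)-A\tau\big|\le\eta .
$$
The estimators $S_{n_i}-\psi(\theta_0)$ of $A\tau$ then have maximal $\ell^{(\eta)}$-risk at most $\rho$ in $M+1$ octaves. This contradicts Theorem 1 and proves Theorem 4(a).

For the lower bound in Corollary 2, take an integer $M\le\operatorname{mult}(E)$ and remote tuples $n_1<\dots<n_M\le Ln_1$ in $E$ from distinct octaves. Apply Theorem 3(a) to the parameter $\sqrt{1+\eta}\,(\theta-\theta_0)$, on the cube with $\delta=n_1^{-1/2}$. This gives
$$
(1+\eta)\max_iR_{n_i}\big(\sqrt{pL}\big)\ge10^{-6}\min\{M,\log2p\}.
$$
The same lower bound follows for $(1+\eta)R(E)$. It remains to let $\eta\to0$ and to take the supremum over $M$. □

#### 6.5.2. From finitely many octaves to a single model

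We glue the examples of Section 4 along disjoint annuli around $0$.

**Lemma 3.** *Let $\operatorname{mult}(E)=M<\infty$, and let $\ell$ be $\ell_r$ or $|\cdot|_\infty^2$. Suppose that, for any $M$ octaves, some standard model on $\mathbb R^p$ and some estimators $T_n$ satisfy $\mathbb E_\theta\,\ell(\sqrt n(T_n-\theta))\le\rho$ for all $\theta$ and all $n$ in these octaves.*

*Then there is a model on $\mathbb R^p$ that satisfies* Lip, *is differentiable with $\mathcal I=\mathrm{Id}$ outside $0$, and admits estimators of $\theta$ with $R(E)\le\rho$ at $\theta_0=0$.*

Combined with Theorem 2, this proves Theorem 4(b). Combined with Theorem 3(b), it proves the upper bound in Corollary 2 when $\operatorname{mult}(E)\le\log2p$. In the other case the Gaussian location model suffices.

*Proof.* **Grouping the octaves.** We have $j_{k+M}-j_k\to\infty$. Starting from the first octave met by $E$, cut at the largest of the next $M$ gaps, and repeat from the octave after the cut. This splits the octaves met by $E$ into consecutive groups of at most $M$, separated by gaps that tend to infinity.

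Let $a_k$ and $b_k$ be the smallest and largest integers in the octaves of group $k$, so that $a_{k+1}/b_k\to\infty$. Let $(\mathbb Q^k_\tau)_{\tau\in\mathbb R^p}$ and $T_n^k$ be a model and estimators as in the hypothesis, for $M$ octaves that include this group. Put $\delta_k=(b_{k-1}a_k)^{-1/4}$. Then
$$
\delta_k\sqrt{a_k}\to\infty,\qquad\delta_{k+1}\sqrt{b_k}\to0 . \tag{9}
$$
We keep only the indices $k\ge k_0$, where $k_0\ge2$ is such that $\delta_{k+1}\le\delta_k/10$ for all of them.

**Localizing each model.** Mollify the tent function
$$
t\mapsto\big(\min\{t-\tfrac32\delta_{k+1},\ \tfrac9{10}\delta_k-t\}\big)_+
$$
with a kernel supported in $[-\delta_{k+1}/4,\delta_{k+1}/4]$. This gives a smooth $1$-Lipschitz function $g_k$ with compact support in $(\delta_{k+1},\delta_k)$, such that $|g_k(t)-t|\le2\delta_{k+1}$ for $0\le t\le\delta_k/3$. Set
$$
\varphi_k(\theta)=\alpha_k\,g_k(|\theta|)\,\frac\theta{|\theta|},\qquad\alpha_k=1-\frac1k,\qquad\varphi_k(0)=0 .
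$$
The maps $\varphi_k$ are smooth and have disjoint supports. The Jacobian of $\varphi_k$ has operator norm at most $\alpha_k$.

Consider the model $\bigotimes_k\mathbb Q^k_{\varphi_k(\theta)}$. At each $\theta$, at most one factor differs from its value at $0$. If $\mu_k$ is a probability measure dominating the $k$-th model, the product is therefore dominated by
$$
\sum_k2^{-k}\,\mu_k\otimes\bigotimes_{l\ne k}\mathbb Q_0^l .
$$
Near any $\theta\ne0$, at most one factor varies. So the model is differentiable there, with information $J(\theta)=\sum_k\nabla\varphi_k(\theta)\nabla\varphi_k(\theta)^{\mathrm T}$. Moreover, $\mathrm{Id}-J$ is smooth and positive definite on $\mathbb R^p\setminus\{0\}$.

**Completing the information.** Every smooth Riemannian manifold admits a smooth isometric immersion into a Euclidean space [Nash, 1956]. For $p\ge2$, this gives a smooth map $w:\mathbb R^p\setminus\{0\}\to\mathbb R^d$ with $\nabla w\,\nabla w^{\mathrm T}=\mathrm{Id}-J$. The map is $1$-Lipschitz and thus extends continuously to $0$. For $p=1$, take $w(\theta)=\int_0^\theta\sqrt{1-J}$ instead. Our model is
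$$
\mathbb P_\theta=\mathcal N\big(w(\theta),\mathrm{Id}\big)\otimes\bigotimes_k\mathbb Q^k_{\varphi_k(\theta)} .
$$
It is differentiable with information $\mathrm{Id}$ outside $0$. Its root density is continuous at $0$, because $w$ is continuous and $|\varphi_k(\theta)|\le|\theta|$. The mean value inequality along segments gives Lip.

**The estimators.** For $n$ in group $k$, let $S_n=T_n^k/\alpha_k$, computed from the $k$-th factor of the observations. Fix $c$. By (9), for large $k$ every $|\theta|\le c/\sqrt n$ satisfies $|\theta|\le\delta_k/3$, and then
$$
\sqrt n\,\big|\varphi_k(\theta)/\alpha_k-\theta\big|\le2\delta_{k+1}\sqrt{b_k}.
$$
For both losses, $\sqrt\ell$ is $1$-Lipschitz and $\ell(x/\alpha_k)\le\ell(x)/\alpha_k^2$. Minkowski's inequality therefore gives
$$
\sqrt{R_n(c)}\le\sqrt\rho/\alpha_k+2\delta_{k+1}\sqrt{b_k}.
$$
The right-hand side tends to $\sqrt\rho$, so $R(E)\le\rho$. □

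### 6.6. Proof of Proposition 1

Fix $\eta>0$, and take a cube around $\theta_0$ on which $\mathcal I(\theta)\preccurlyeq(1+\eta)\mathcal I_0$. On this cube the partial derivatives of $\xi$ are bounded. So $\xi$ is Lipschitz along coordinate segments, and hence Lipschitz.

For a unit vector $g\in\mathbb L_2(\mu)$, the real function $\theta\mapsto\langle\xi_\theta,g\rangle$ is then Lipschitz. At almost every point it has a gradient, whose scalar product with any $v$ has square at most $(1+\eta)\,v^{\mathrm T}\mathcal I_0v/4$. This bounds the increments of the function on the cube. Taking the supremum over $g$ gives Lip.$\theta_0$.

Now put $u_t(x)=(\xi_{\theta_0+tx}-\xi_{\theta_0})/t$ and $Lx=x^{\mathrm T}\dot\xi_{\theta_0}$, where $\dot\xi_{\theta_0}$ is the vector of partial derivatives. Note that $\|Lx\|_\mu^2=x^{\mathrm T}\mathcal I_0x/4$.

Write a point $x$ of the unit $\ell^1$ ball as a convex combination $\sum_ja_jx_j$ of the points $x_j\in\{\pm e_1,\dots,\pm e_p\}$. Since $u_t(x_j)\to Lx_j$ as $t\downarrow0$, Lip.$\theta_0$ gives, uniformly in $x$,
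$$
\|u_t(x)-Lx_j\|_\mu\le\|Lx-Lx_j\|_\mu+o(1).
$$
The variance identity then yields
$$
\|u_t(x)-Lx\|_\mu^2=\sum_ja_j\Big(\|u_t(x)-Lx_j\|_\mu^2-\|Lx-Lx_j\|_\mu^2\Big)\le o(1),
$$
again uniformly in $x$. This is differentiability at $\theta_0$. □

## A. Appendix: end of the proof of Lemma 2

This computation is classical. We include it to show that it requires only (3) and (4).

All expectations are taken under the density $\xi_0^2$. Put $g=\sqrt n(\xi_h-\xi_0)$. On $\{\xi_0>0\}$, put $Y=v/\xi_0$ and $U=g/\xi_0$.

By (4), the set $\{\xi_0=0\}$ contributes $o(1)$ to $\int vv^{\mathrm T}\mathrm d\mu$, so $\mathbb E\,YY^{\mathrm T}\to J/4$. Also by (4), each $h^{\mathrm T}Y$ satisfies the Lindeberg condition. By (3), $\mathbb E(U-h^{\mathrm T}Y)^2\to0$, so $U$ satisfies the Lindeberg condition too. For $n$ independent copies we thus have, in probability,
$$
\max_{i\le n}\frac{|U_i|}{\sqrt n}\to0,\qquad\frac1n\sum_{i\le n}U_i^2\to\frac14h^{\mathrm T}Jh .
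$$

Since $\xi_h$ and $\xi_0$ are unit vectors,
$$
2\sqrt n\,\mathbb EU=-\|g\|_\mu^2\to-\tfrac14h^{\mathrm T}Jh .
$$
In particular $\mathbb EU\to0$ for every $h$, and so $\mathbb EY\to0$. The Lindeberg central limit theorem gives
$$
\Delta=\frac2{\sqrt n}\sum_{i\le n}(Y_i-\mathbb EY)\rightsquigarrow\mathcal N(0,J).
$$
A variance bound gives $2n^{-1/2}\sum_i(U_i-\mathbb EU)=h^{\mathrm T}\Delta+o_P(1)$. The log-likelihood ratio is therefore
$$
2\sum_{i\le n}\log\Big(1+\frac{U_i}{\sqrt n}\Big)=\frac2{\sqrt n}\sum_{i\le n}U_i-\frac1n\sum_{i\le n}U_i^2+o_P(1)=h^{\mathrm T}\Delta-\frac12h^{\mathrm T}Jh+o_P(1).\qquad\square
$$
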